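# Grouping, sufficiency and white noise for bounded monotone densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information lost by grouping $n$ observations into $m$ classes is measured by Le Cam's deficiency over all non-increasing densities on the unit interval with a given bound. For the best fixed class boundaries, the loss has order $\min(1,n/m)$. If the boundaries may depend on the data, but not on the positions of observations inside the resulting classes, the smallest loss has order $\min(1,n^{1/3}/\sqrt m)$, for $m$ up to a small multiple of $n$. This order is attained in two stages, and no statistic with $2^m$ values improves on it. The same construction shows that, for non-increasing densities with given positive lower and upper bounds and a given modulus $\omega$, the sample is asymptotically equivalent to Gaussian white noise if and only if $\omega(0+)=0$. The corresponding assertion for unimodal densities is false.

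*Keywords:* Asymptotic equivalence; Asymptotic sufficiency; Counts; Deficiency; Monotone density

## 1. Introduction

This paper asks how much is lost when a sample from a non-increasing density is replaced by counts. Woodroofe and Zhang (1999), with distance sampling in mind, showed how to compute an isotonic maximum likelihood estimator from such counts, and Bickel and Fan (1996) had proposed grouping deliberately. The effect of the class width on limit distributions was studied by Zhang et al. (2001) and, for current status data, by Tang et al. (2012). Birgé (1987) showed that about $n^{1/3}$ fixed classes suffice for the minimax rate in $L_1$. These results concern particular estimators or losses. They do not say when the counts can stand in for the sample in every decision problem with bounded loss, that is, when they are asymptotically sufficient in the sense of Le Cam (1986).

That question is answered here for the non-increasing densities on $(0,1]$ with a given bound. With fixed boundaries, asymptotic sufficiency is possible if and only if the number of classes grows faster than $n$. With boundaries chosen from the data, subject to condition (G) below, it is possible if and only if the number grows faster than $n^{2/3}$. Informally, the density may have $n^{1/3}$ small steps that the sample cannot locate, and the region that might contain each step has to be cut into $n^{1/3}$ pieces.

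The construction also settles when such a sample can be replaced by Gaussian white noise. Nussbaum (1996) proved asymptotic equivalence for densities that are bounded away from zero and lie in a Hölder ball of index greater than $1/2$. Brown and Zhang (1998) showed that it fails at index $1/2$. Carter (2002) gave a proof by grouping, and Ray and Schmidt-Hieber (2018) obtained sharp rates. Brown et al. (2004) weakened the smoothness condition to compactness in the Besov spaces $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$, which still excludes a density as simple as $11/6-x^{1/5}$. It is shown below that for non-increasing densities with fixed positive bounds, any common modulus of continuity is enough, however slowly it tends to zero. This does not follow from bounded variation, since it fails for unimodal densities.

Section 2 contains the definitions, the case of fixed boundaries, and an algorithm for choosing boundaries from the data. The order of the smallest deficiency is found in Section 3, and white noise is treated in Section 4.

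## 2. Groupings

### 2.1. The deficiency

Fix $B>1$, and let $\mathscr F$ be the class of non-increasing densities $f\le B$ on $(0,1]$. Let $X_1,\ldots,X_n$ be independent with density $f$ and joint distribution $P_f$. For an interval $I$, open on the left and closed on the right, let $N(I)$ be the number of observations in $I$, and put

$$F(I)=\int_I f,\qquad \rho(I)=\sup_I\sqrt f-\inf_I\sqrt f,\qquad k(I)=n|I|,\qquad v(I)=\sqrt{k(I)}\,\rho(I).$$

By monotonicity, disjoint subintervals $I$ of $J$ satisfy

$$\sum\rho(I)\le\rho(J)\le\sqrt B. \tag{1}$$

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\|P-Q\|\le H(P,Q)$ and that $H^2$ is subadditive over products. The letters $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line.

If a statistic $T$ has distribution $P_f^T$, its *deficiency* is

$$\delta(T)=\inf_\Gamma\ \sup_{f\in\mathscr F}\|P_f-\Gamma P_f^T\|,$$

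where $\Gamma$ ranges over Markov kernels. For any loss with values in $[0,1]$, the risk of a procedure based on the sample can be matched to within $\delta(T)$, uniformly in $f$, by one based on $T$. Since kernels do not increase total variation,

$$2\delta(T)\ge\|P_f-P_g\|-\|P_f^T-P_g^T\|,\qquad f,g\in\mathscr F. \tag{2}$$

A *grouping into at most $m$ classes* is a statistic $T$ that lists boundaries $0=x_0<\cdots<x_{m'}=1$, with $m'\le m$, and the counts of the intervals $(x_{i-1},x_i]$. The boundaries may be measurable functions of the sample, subject to the following condition.

**(G)** $T$ is unchanged when an observation in an open interval $(x_{i-1},x_i)$ is moved to another point of that interval.

Some restriction is needed, since a single real number can encode the whole sample. Condition (G) holds for fixed boundaries and for sample quantiles. It also holds when boundaries are added in any number of stages, each depending on the counts obtained so far.

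### 2.2. Fixed boundaries

**Proposition 1.** *For all $n,m\ge1$, the infimum of $\delta(T)$ over groupings into at most $m$ fixed classes lies between $c\min(1,n/m)$ and $C\min(1,n/m)$.*

**Proof.** Take $m$ equal classes and scatter the observations uniformly within them. This gives a sample from the density $\bar f$ obtained by averaging $f$ over each class, and $\|P_f-P_{\bar f}\|\le n\int|f-\bar f|\le nB/m$.

For the lower bound, let $u$ be the midpoint of the longest class, $b=\min(B-1,1)$ and $w=1/\{4\max(m,n)\}$. Put

$$f_u=1+b\,(1_{(0,u]}-u), \tag{3}$$

and let $g$ be obtained by averaging $f_u$ over $(u-w,u+w]$. Both densities are in $\mathscr F$, and they give $T$ the same distribution. The probabilities that they assign to $(u-w,u]$ are at most $1/(2n)$ and differ by $bw/2$. So the probabilities that this interval is empty differ by at least $nbw/4$, and (2) applies. □

**Example.** The wooden stake data analysed by Woodroofe and Zhang (1999) consist of 642 distances in 20 classes of width 1 m. Consider the uniform density on $(0,9.5]$ and the density obtained by averaging it over the tenth class. The counts cannot tell these apart. An exact distance exceeds 9.5 with probability $0$ under the first and $1/38$ under the second, so 642 independent exact distances would tell them apart with error probability below $10^{-7}$.

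### 2.3. A splitting algorithm

Let $\mathscr D_j$ be the partition of $(0,1]$ into $2^j$ equal intervals, said to have *level* $j$, and let $k_j=n2^{-j}$. The first and last members of $\mathscr D_j$ are its *end intervals*. Any other member $J$ has a left neighbour $J^-$ and a right neighbour $J^+$.

Suppose that for each dyadic interval $J$ there are a statistic $S_J$ and a number $s_J$ such that

$$\inf_J\sqrt f\le\frac{s_J}{\sqrt{k(J)}}\le\sup_J\sqrt f,\qquad P\{|S_J-s_J|\ge y\}\le2e^{-y^2},\quad y>0. \tag{4}$$

No independence is assumed. For example, (4) holds with $S_J=\sqrt{N(J)}$ and $s_J=\sqrt{nF(J)}$, whether $N(J)$ is binomial or Poisson. This follows from Chernoff's bound, because $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$.

If $J$ is not an end interval, put $D_J=S_{J^-}-S_{J^+}$ and $d_J=s_{J^-}-s_{J^+}$. Given levels $j_0\le j_1$ and thresholds $t_j\ge1$, begin by examining every member of $\mathscr D_{j_0}$. An examined interval $J$ of level $j<j_1$ is halved if it is an end interval or if $D_J>t_j$, and its halves are then examined. The examined intervals that are not halved form a partition $\Pi$ of $(0,1]$.

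Devroye and Hamdan (2022) estimate a monotone density with a related rule, which compares the two halves of an interval. Neighbours are compared here because their difference bounds the entire oscillation on the interval between them.

Call $J\in\mathscr D_j$ *steep* if it is an end interval or if $d_J>t_j/2$. This property is not random.

**Lemma 1.** *Suppose that $f\in\mathscr F$, (4) holds, and $k_j\ge1$.*

(i) *At most $C\sqrt{k_j}$ members of $\mathscr D_j$ are steep. Each of the others satisfies $P\{D_J>t_j\}\le4\exp(-t_j^2/16)$.*

(ii) *For $p=2,4$ and $t\ge1$, summing over the members of $\mathscr D_j$ other than the end intervals,*

$$\sum_J v(J)^p\,P\{D_J\le t\}\le Ct^{p-1}\sqrt{k_j}.$$

**Proof.** By (4) and monotonicity, $d_J\ge v(J)\ge0$. The sum of the $d_J$ telescopes and is at most $2\sqrt{Bk_j}$. Also, $P\{|D_J-d_J|\ge y\}\le4\exp(-y^2/4)$. These facts give (i).

If $v(J)\le2t$, the term in (ii) is at most $(2t)^{p-1}v(J)$. Otherwise, $D_J\le t$ implies $d_J-D_J\ge v(J)/2$, and the term is at most $4v(J)^p\exp\{-v(J)^2/16\}\le Cv(J)$. Finally, $\sum v(J)\le\sqrt{Bk_j}$ by (1). □

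## 3. Sufficiency

For $m\ge2n^{2/3}$, the *two-stage grouping* is defined as follows. Let

$$j_0=\lfloor\tfrac13\log_2n\rfloor,\qquad j_1=2j_0,\qquad t_j=4\sqrt{j-j_0+1}.$$

In the first stage, the counts $T_1$ of the fixed partition $\mathscr D_{j_1}$ are recorded, and $\Pi$ is computed from them with $S_J=\sqrt{N(J)}$. In the second, every member of $\Pi$ is cut into

$$r=\left\lfloor\frac{m}{2\,\#\Pi}\right\rfloor$$

equal pieces, and the boundaries of the first stage are retained. Since $\#\Pi\le2^{j_1}\le m/2$, there are at most $m$ classes, and $r\ge m/(4\,\#\Pi)$. Condition (G) holds.

**Lemma 2.** *The two-stage grouping has $\delta(T)\le Cn^{1/3}/\sqrt m$.*

**Proof.** The final classes refine $\mathscr D_{j_1}$. So the event that $T$ takes a given value is the event that a certain non-random partition has certain counts. Given $T$, therefore, the indices are allocated to the classes at random, and the observations in a class $I$ are independent with density $f1_I/F(I)$. Classes with $F(I)=0$ may be ignored.

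Let $\Gamma$ allocate the indices in the same way and use the uniform density on each class. Let $H_I$ be the Hellinger distance between the two densities on $I$, and put $V=\sum_IN(I)H_I^2$. Then

$$\|P_f-\Gamma P_f^T\|\le E\sqrt V\le\{E(1/r)\,E(rV)\}^{1/2}. \tag{5}$$

Each halving adds one member to the partition. So, by Lemma 1(i),

$$E\,\#\Pi\le2^{j_0}+\sum_{j_0\le j<j_1}\left\{C\sqrt{k_j}+4\cdot2^je^{-(j-j_0+1)}\right\}\le Cn^{1/3},$$

and hence $E(1/r)\le Cn^{1/3}/m$.

To bound $E(rV)$, let $I\subset A\subset J$, where $I$ is a final class, $A\in\mathscr D_{j_1}$ and $J\in\Pi$. Then $E\{N(I)\mid T_1\}=N(A)F(I)/F(A)$, and

$$F(I)H_I^2=\int_I\left(\sqrt f-\sqrt{F(I)/|I|}\right)^2\le\frac{|J|}{r}\,\rho(I)^2.$$

By (1),

$$E(rV\mid T_1)\le\sum_{J\in\Pi}|J|\sum_{A\subset J}\frac{N(A)}{F(A)}\rho(A)^2.$$

Taking expectations and using the symmetry of the sample,

$$E(rV)\le\sum_{j=j_0}^{j_1}\ \sum_{J\in\mathscr D_j}k_j\sum_{A\subset J}\rho(A)^2\,P\{J\in\Pi\mid X_1\in A\}.$$

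If $j<j_1$, then $J\in\Pi$ requires that $J$ not be an end interval and that $D_J\le t_j$. Let $D_J'$ be computed from $X_2,\ldots,X_n$. Then $D_J=D_J'$ when $X_1\in A$, and $D_J\le D_J'+1$ always. So the conditional probability is at most $P\{D_J'\le t_j\}\le P\{D_J\le t_j+1\}$. It follows from (1) and Lemma 1(ii) that

$$E(rV)\le C\sum_{j_0\le j<j_1}(t_j+1)\sqrt{k_j}+Bk_{j_1}\le Cn^{1/3}.$$

The lemma now follows from (5). □

The lower bound rests on the fact that a short summary says little about the interiors of most small intervals. Divide $(0,1]$ into $Q\le n$ equal *cells*, and let $\lambda=n/Q$. For a cell $I$, let $h_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere, and put $Z_I=\sum_\nu h_I(X_\nu)$. Let $\mathscr L$ be the $\sigma$-field that records the cell of each observation, and let $\mathscr G$ be generated by $\mathscr L$ and $T$.

**Lemma 3.** *Let $T$ be a grouping into at most $m$ classes, or any statistic with at most $2^m$ values. Let $f$ be a density that is constant on each cell, with $1/2\le f\le3/2$. Then $z_I=E_f(Z_I\mid\mathscr G)$ does not depend on $f$, and*

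$$E_fz_I^4\le18\lambda^2,\qquad\sum_IE_fz_I^2\le5\lambda\sqrt{mQ}. \tag{6}$$

**Proof.** The likelihood ratio of $P_f$ to the uniform distribution is positive and $\mathscr L$-measurable, so $z_I$ does not depend on $f$. Given $\mathscr L$, the $Z_I$ are independent sums of $N(I)$ fair signs. Since $E_fN(I)^2\le6\lambda^2$, it follows that $E_fz_I^4\le E_fZ_I^4\le18\lambda^2$.

Suppose that $T$ is a grouping. Reflect all observations in the interior of $I$ about its midpoint. This preserves $P_f$ and the cell of each observation, and it changes the sign of $Z_I$ almost surely. By (G), it also preserves $T$ on the event that no boundary lies in the interior of $I$. Hence $z_I=0$ on that event, and at most $m$ of the $z_I$ are non-zero. By the Schwarz inequality,

$$\sum_IE_fz_I^2\le\Big(m\sum_IE_fz_I^4\Big)^{1/2}\le\lambda\sqrt{18mQ}.$$

Suppose next that $T$ has at most $2^m$ values. The following entropy argument is standard in estimation under communication constraints; see Barnes et al. (2020). Condition on $\mathscr L$, and consider a value of $T$ with conditional probability $\pi>0$. For any numbers $\theta_I$, Jensen's inequality gives

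$$\exp\Big(\sum\theta_Iz_I\Big)\le\frac1\pi\exp\Big(\frac12\sum\theta_I^2N(I)\Big).$$

Taking $\theta_I=z_I/N(I)$, with $0/0=0$, shows that $\sum z_I^2/N(I)\le2\log(1/\pi)$. Thus $E_f\sum z_I^2/N(I)\le2m$. Also, $E_f(z_I^2\mid\mathscr L)\le N(I)$, so that $E_f\sum z_I^2N(I)\le6\lambda^2Q$. The Schwarz inequality again gives (6). □

**Theorem 1.** *There are positive constants $c$ and $C$, depending only on $B$, with the following properties.*

(i) *For all $n,m\ge1$, there is a grouping into at most $m$ classes, made in at most two stages, for which $\delta(T)\le Cn^{1/3}/\sqrt m$.*

(ii) *If $1\le m\le cn$, then every grouping into at most $m$ classes, and every statistic with at most $2^m$ values, satisfies*

$$\delta(T)\ge c\min\left(1,\frac{n^{1/3}}{\sqrt m}\right).$$

*In particular, groupings into at most $m_n$ classes with deficiencies tending to zero exist if and only if $m_n/n^{2/3}\to\infty$.*

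**Proof.** Part (i) is Lemma 2 if $m\ge2n^{2/3}$, and is trivial otherwise. Part (ii) will follow from (2), applied to a pair of densities selected at random.

Let $K\ge2$ be an absolute constant, to be specified below, and require $c\le(2K)^{-3}$. Then $n\ge(2K)^3$. After replacing $m$ by $\max(m,n^{2/3})$, it may be supposed that $n^{2/3}\le m\le n/(2K)$. Put

$$M=\lceil n^{1/3}\rceil,\qquad L=\lceil Km/M\rceil,\qquad Q=ML,\qquad \beta=\min\left(\frac{B-1}2,\frac1{128}\right),\qquad\varepsilon=\frac\beta M.$$

Then $Km\le Q\le2Km\le n$. With $\lambda=n/Q$, the number $\gamma=\varepsilon\sqrt{M\lambda}$ satisfies

$$\frac{\beta n^{1/3}}{2\sqrt{Km}}\le\gamma\le\frac1{128}. \tag{7}$$

*The densities.* Divide $(0,1]$ into $M$ equal blocks, and divide block $i$ into equal cells $I_{i1},\ldots,I_{iL}$. Write $h_{il}$, $Z_{il}$ and $z_{il}$ for the quantities attached to $I_{il}$. On block $i$, let $\psi_{il}$ equal $1$ to the left of $I_{il}$, $0$ on it and $-1$ to its right, and let $\bar\psi_{il}$ be its average over the block. For $\tau\in\{1,\ldots,L\}^M$ and $\sigma\in\{-1,1\}^M$, define

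$$f_\tau=1+\varepsilon\{2(M+1)-4i+\psi_{i\tau_i}-\bar\psi_{i\tau_i}\}\quad\text{on block }i,\qquad\quad f^\pm=f_\tau+\varepsilon\sum_{i:\,\sigma_i=\pm1}h_{i\tau_i}.$$

Both $\psi_{il}-\bar\psi_{il}$ and $\psi_{il}+h_{il}-\bar\psi_{il}$ are non-increasing on block $i$, have mean zero there, and are bounded by 2 in absolute value. So $f_\tau$ and $f^\pm$ are non-increasing densities within $2\beta$ of 1, and they belong to $\mathscr F$. Lemma 3 applies to each $f_\tau$. Write $P_\tau$ and $E_\tau$ for probability and expectation under $f_\tau$.

*Linearization.* Let $u^\pm=(f^\pm-f_\tau)/f_\tau$. Then $E_\tau u^\pm(X_1)=0$ and $x^\pm=nE_\tau u^\pm(X_1)^2\le2\gamma^2$. The likelihood ratio of $P_{f^\pm}$ to $P_\tau$ is $\prod_\nu\{1+u^\pm(X_\nu)\}$. It differs from $1+\sum_\nu u^\pm(X_\nu)$ by a variable whose second moment is $(1+x^\pm/n)^n-1-x^\pm\le4\gamma^4$. So the difference of the two likelihood ratios is within $4\gamma^2$, in $L_1(P_\tau)$, of

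$$U=\sum_\nu(u^+-u^-)(X_\nu)=\varepsilon\sum_{i=1}^M\frac{\sigma_iZ_{i\tau_i}}{f_{\tau,i}},$$

where $f_{\tau,i}$ is the value of $f_\tau$ on $I_{i\tau_i}$. Since $T$ is $\mathscr G$-measurable, (2) gives

$$4\delta(T)\ge E_\tau|U|-E_\tau|E_\tau(U\mid\mathscr G)|-8\gamma^2. \tag{8}$$

Here $E_\tau U^2\ge2\gamma^2/3$, and the $n$ independent summands of $U$ are bounded by $2\varepsilon\le2\gamma$. Thus $E_\tau U^4\le3(E_\tau U^2)^2+4\gamma^2E_\tau U^2\le9(E_\tau U^2)^2$. By Hölder's inequality,

$$E_\tau|U|\ge\tfrac13(E_\tau U^2)^{1/2}\ge\gamma/4\qquad\text{for all }\tau\text{ and }\sigma. \tag{9}$$

*The choice of $\tau$ and $\sigma$.* If $\tau$ and $\tau'$ differ in at most one coordinate, then $f_\tau$ and $f_{\tau'}$ agree outside one block and differ by at most $4\varepsilon$ on it. So

$$E_{\tau'}\left(\frac{dP_\tau}{dP_{\tau'}}\right)^2\le\exp(32n\varepsilon^2/M)\le\exp(32\beta^2)\le2.$$

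By the Hölder and Schwarz inequalities and (6),

$$\frac{E_\tau z_{il}^2}{\lambda}\le\frac{(E_\tau|z_{il}|)^{2/3}(E_\tau z_{il}^4)^{1/3}}{\lambda}\le\left(\frac{36\,E_{\tau'}z_{il}^2}{\lambda}\right)^{1/3}. \tag{10}$$

Choose $i$, $l$ and $\tau'$ independently and uniformly, and let $\tau$ be $\tau'$ with its $i$th coordinate replaced by $l$. Then $\tau$ is uniform and independent of $i$, and $l=\tau_i$. Averaging (10), and using concavity and (6),

$$\operatorname{ave}_\tau\ \frac1{M\lambda}\sum_{i=1}^ME_\tau z_{i\tau_i}^2\le\left(\frac{180}{\sqrt K}\right)^{1/3}.$$

Fix $K$ so that the right side is at most $1/256$. Averaging over $\sigma$ removes the cross terms from the square of $E_\tau(U\mid\mathscr G)$, so

$$\operatorname{ave}_{\tau,\sigma}E_\tau\big[\{E_\tau(U\mid\mathscr G)\}^2\big]\le\frac{4\varepsilon^2M\lambda}{256}=\frac{\gamma^2}{64}.$$

For some $\tau$ and $\sigma$, therefore, $E_\tau|E_\tau(U\mid\mathscr G)|\le\gamma/8$. For this pair, (8) and (9) give $4\delta(T)\ge\gamma/8-8\gamma^2\ge\gamma/16$, and (ii) follows from (7). □

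The two-stage grouping has at most $(n+1)^{2m}$ values. So, for large $n$, the number of binary digits needed to bring the deficiency below a fixed small level lies between constant multiples of $n^{2/3}$ and $n^{2/3}\log n$. This logarithmic gap is not closed here. For regular parametric families, the corresponding number has order $\log n$ (Hayashi and Tan, 2018).

## 4. Equivalence

Fix $0<a<1$. Constants may now depend on $a$ as well as $B$. For a non-decreasing function $\omega:(0,1]\to[0,\infty)$, let

$$\mathscr F_\omega=\{f\in\mathscr F:\ f\ge a\ \text{ and }\ |f(x)-f(y)|\le\omega(|x-y|)\text{ for }x\ne y\}.$$

Consider three experiments indexed by $f\in\mathscr F_\omega$. In $\mathscr E_n$, the sample is observed. In $\mathscr P_n$, a Poisson process with intensity $nf$ is observed, and $N$ denotes its counts. In $\mathscr W_n$, the observation is

$$dY(x)=2\sqrt{nf(x)}\,dx+dW(x),\qquad0<x\le1,$$

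where $W$ is a standard Brownian motion. In the last two experiments, $n$ need not be an integer. The *error* of a kernel from one experiment to another is the total variation distance between the distribution it produces and the target. The Le Cam distance $\Delta$ is the infimum of those $\eta$ for which there are kernels in both directions with errors at most $\eta$ for all $f$.

Two results of Brown et al. (2004, Theorems 4 and 5) are needed. Let $U$ be uniform on $(-\frac12,\frac12)$ and independent of the other variables, and let $\Phi$ be the standard normal distribution function. If $X$ is Poisson with mean $\lambda>0$ and $\xi=2\operatorname{sgn}(X+U)|X+U|^{1/2}$, then for every $\mu$,

$$H^2\{\xi,\mathcal N(\mu,1)\}\le C\{\lambda^{-1}+(2\sqrt\lambda-\mu)^2\}. \tag{11}$$

Next, let $X$ be binomial with $s\ge0$ trials and success probability $(1+q)/2$. Let $G_s$ be the distribution function of $X+U$ when $q=0$, and put $\xi=\Phi^{-1}\{G_s(X+U)\}$. Then for every $\mu$,

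$$H^2\{\xi,\mathcal N(\mu,1)\}\le C\{q^2+sq^4+(q\sqrt s-\mu)^2\}. \tag{12}$$

The constants in (11) and (12) are absolute. The next lemma applies the construction of those authors, but starts it from an uneven partition.

**Lemma 4.** *Let $\Pi$ be a non-random partition of $(0,1]$ into dyadic intervals $J$ with $k(J)\ge1$. There are kernels from $\mathscr P_n$ to $\mathscr W_n$ and back, depending only on $n$ and $\Pi$, whose errors are at most $C\sqrt R$ at every $f\in\mathscr F$ with $f\ge a$, where*

$$R=R(\Pi,f)=\sum_{J\in\Pi}\frac{1+v(J)^4}{k(J)^{3/4}}.$$

**Proof.** Let $j_2$ be the level for which $1\le k_{j_2}<2$, and let $\bar f$ be obtained by averaging $f$ over the members of $\mathscr D_{j_2}$. In either experiment, the squared Hellinger distance between the distributions for $f$ and $\bar f$ is at most

$$n\int(\sqrt f-\sqrt{\bar f})^2\le2\sum_{J\in\Pi}\rho(J)^2\le2R.$$

Since $R(\Pi,\bar f)\le R(\Pi,f)$, it suffices to consider densities that are constant on the members of $\mathscr D_{j_2}$. For these, the counts $N(I)$, $I\in\mathscr D_{j_2}$, are sufficient in $\mathscr P_n$, and the increments $Y(I)$ are sufficient in $\mathscr W_n$.

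Let $\mathscr I_j$ consist of the members of $\mathscr D_j$ that are contained in a member of $\Pi$, and write $I'$ and $I''$ for the left and right halves of $I$. The increments are in one-to-one correspondence with the variables

$$\frac{Y(J)}{\sqrt{|J|}},\quad J\in\Pi,\qquad\text{and}\qquad\frac{Y(I')-Y(I'')}{\sqrt{|I|}},\quad I\in\mathscr I_j,\ j<j_2. \tag{13}$$

These are independent and normal with unit variances. Denote their means by $\alpha_J$ and $\mu_I$.

In $\mathscr P_n$, apply the transformation in (11) to each $N(J)$. Apply the one in (12) to each $N(I')$, with $s=N(I)$; here $q=q_I=\{F(I')-F(I'')\}/F(I)$. Use independent copies of $U$ throughout. The counts can be recovered from the transformed variables by inverting and rounding, from longer intervals to shorter ones. So kernels in both directions exist whose errors are at most the total variation distance between the transformed variables and (13).

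To bound this distance, let $f_I=F(I)/|I|$. The identity

$$\sqrt f=\sqrt{f_I}+\frac{f-f_I}{2\sqrt{f_I}}-\frac{(\sqrt f-\sqrt{f_I})^2}{2\sqrt{f_I}}$$

shows that

$$\big|\alpha_J-2\sqrt{nF(J)}\big|\le C\sqrt{k(J)}\,\rho(J)^2,\qquad\big|\mu_I-q_I\sqrt{nF(I)}\big|\le C\sqrt{k(I)}\,\rho(I)^2.$$

By (11), the independent variables attached to the members of $\Pi$ contribute a squared Hellinger distance of at most $C\sum_J\{1+v(J)^4\}/k(J)\le CR$.

Now reveal the variables attached to $\mathscr I_j$, one level at a time. Given the earlier variables, the $N(I)$, $I\in\mathscr I_j$, are known, and the $N(I')$ are independent and binomial. Also, $|q_I|\le C\rho(I)$ and $E\{\sqrt{N(I)}-\sqrt{nF(I)}\}^2\le1$. By (12) and (1), the expected conditional squared Hellinger distance at level $j$ is therefore at most

$$C\sum_{I\in\mathscr I_j}\{\rho(I)^2+k_j\rho(I)^4\}\le C\sum_{J\in\Pi:\ k(J)\ge k_j}\frac{1+v(J)^4}{k(J)}\le Ck_j^{-1/4}R.$$

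The total variation distance between two joint distributions is at most the sum of the expected distances between the successive conditional distributions. So it is at most $C\sqrt R\,(1+\sum_{j<j_2}k_j^{-1/8})\le C\sqrt R$. □

The partition that makes $R$ small depends on $f$, but the splitting algorithm finds one. Condition (4) holds in $\mathscr P_n$ with $S_J=\sqrt{N(J)}$. It holds in $\mathscr W_n$ with $S_J=Y(J)/(2\sqrt{|J|})$ and $s_J=ES_J$.

**Lemma 5.** *Let $1\le K\le n/2$. In either $\mathscr P_n$ or $\mathscr W_n$, compute $\Pi$ with $j_0=0$, $t_j=1+\log k_j$, and the level $j_1$ for which $K\le k_{j_1}<2K$. Then, for all $f\in\mathscr F_\omega$,*

$$E\,R(\Pi,f)\le C\{K^{-1/5}+K^2\omega(2K/n)\}. \tag{14}$$

**Proof.** Consider the examined intervals of level $j$, where $1\le j\le j_1$. By Lemma 1(i), at most $C\sqrt{k_j}$ of them have a steep parent. Each of the others has a largest ancestor that is not steep, of some level $i<j$, and that ancestor was halved.

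Since $(0,1]$ is steep, this ancestor has a steep parent. So it belongs to a non-random collection of at most $C\sqrt{k_i}$ intervals. Each non-steep member of the collection is halved with probability at most $4\exp(-t_i^2/16)$, and has $2^{j-i}\le k_i$ descendants of level $j$. The expected number of examined intervals of level $j$ is therefore at most

$$C\sqrt{k_j}+C\sum_{i<j}k_i^{3/2}\exp\{-(\log k_i)^2/16\}\le C\sqrt{k_j}.$$

The same bound is trivial for $j=0$. Together with Lemma 1(ii) for $p=4$, this gives

$$ER\le C\sum_{j\le j_1}t_j^3k_j^{-1/4}+k_{j_1}^{5/4}\sum_{J\in\mathscr D_{j_1}}\rho(J)^4.$$

The first term is at most $CK^{-1/5}$. By (1), the last sum is at most $C\max_J\rho(J)\le C\omega(2K/n)$. □

**Theorem 2.** *Let $0<a<1<B$. For the experiments indexed by $\mathscr F_\omega$,*

$$\lim_{n\to\infty}\Delta(\mathscr E_n,\mathscr W_n)=0\quad\text{if and only if}\quad\omega(0+)=0.$$

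**Proof.** Suppose that $\omega(0+)=0$. As in Nussbaum (1996), one half of the data is used to choose the kernel for the other. By sufficiency, $\mathscr P_{2n}$ is equivalent to $\mathscr P_n\otimes\mathscr P_n$, and $\mathscr W_{2n}$ to $\mathscr W_n\otimes\mathscr W_n$. Compare each of these products with $\mathscr P_n\otimes\mathscr W_n$. In each comparison, keep the common factor, compute $\Pi$ from it, and apply a kernel of Lemma 4 to the other factor, which is independent of $\Pi$. The errors are at most $CE\sqrt R$. By (14),

$$\limsup_{n\to\infty}\Delta(\mathscr P_{2n},\mathscr W_{2n})\le CK^{-1/10}$$

for every $K$. Thus $\Delta(\mathscr P_n,\mathscr W_n)\to0$.

The passage from $\mathscr P_n$ to $\mathscr E_n$ uses Le Cam's device of simulating extra observations; see Low and Zhou (2007). The histogram $\tilde f$ with $r$ equal classes, computed from $n'$ observations, satisfies

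$$EH^2(\tilde f,f)\le\frac1aE\int(\tilde f-f)^2\le\frac1a\left\{\frac r{n'}+\frac{B\,\omega(1/r)}r\right\}.$$

If $r/\sqrt{n'}\to0$ slowly enough, this is $o(1/\sqrt{n'})$, uniformly on $\mathscr F_\omega$. Appending $s$ draws from $\tilde f$ imitates a sample of size $n'+s$ with error at most $\{sEH^2(\tilde f,f)\}^{1/2}$. Now $\mathscr P_n$ amounts to a sample whose size $n^*$ is Poisson with mean $n$, and $E|n^*-n|\le\sqrt n$. So discarding or appending observations converts either experiment to the other, with error at most

$$P\{n^*<n/2\}+\{\sqrt n\cdot o(n^{-1/2})\}^{1/2}\to0.$$

The converse reflects the well-known irregularity of a jump (Ibragimov and Has'minskii, 1981). Suppose that $\omega(0+)>0$, and let $b=\min\{\omega(0+),B-1,1-a\}$. Then the densities (3) are in $\mathscr F_\omega$. Take $u=1/2$ and $u=1/2+t/n$, with $0<t<n/2$. The total variation distance between the two samples is at most $bt$. The densities differ by at least $b/2$ on an interval of length $t/n$, so the distance in $\mathscr W_n$ is at least

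$$2\Phi\left(\frac{b\sqrt t}{4\sqrt B}\right)-1.$$

For a small fixed $t$, this exceeds $bt$. As in (2), $\Delta(\mathscr E_n,\mathscr W_n)$ is then bounded away from zero. □

Monotonicity allows the steep intervals to be located from coarser ones. Without it, a small feature can hide anywhere, and the conclusion fails.

**Proposition 2.** *Let $\omega(t)=\{\log(e/t)\}^{-1/4}$. If "non-increasing" is replaced by "unimodal" in the definition of $\mathscr F_\omega$, then $\Delta(\mathscr E_n,\mathscr W_n)\to1$.*

**Proof.** Let $\varepsilon=(\log n)^{-1/3}$, let $L$ be the largest integer for which $L\log L\le n(\varepsilon^2/6-\varepsilon^3/20)$, and put $w=1/L$. Then

$$nw(\varepsilon^2/6-\varepsilon^3/20)=\log L+o(1),\qquad\log L\sim\log n.$$

Let $\psi_l$ be the symmetric triangular function of height one on $((l-1)w,lw]$, and put $f_l=1+\varepsilon(\psi_l-w/2)$ for $l=1,\ldots,L$. These densities belong to the class for large $n$, since $\varepsilon\le\omega(w/2)$ and $\omega(t)/t$ is decreasing.

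Let $\Lambda_l$ be the log-likelihood ratio of $f_l$ to the uniform density. Under $f_l$, its variance is $O(\log n)$ in both experiments. By Taylor expansion, its means in $\mathscr E_n$ and $\mathscr W_n$ are, respectively,

$$n\int f_l\log f_l=nw\left\{\frac{\varepsilon^2}6-\frac{\varepsilon^3}{24}+O(\varepsilon^4)\right\},\qquad 2n\int(\sqrt{f_l}-1)^2=nw\left\{\frac{\varepsilon^2}6-\frac{\varepsilon^3}{16}+O(\varepsilon^4)\right\}.$$

The first exceeds $\log L$, and the second falls short of it, by amounts of order $(\log n)^{2/3}$. Put $y=(\log n)^{3/5}$.

In $\mathscr E_n$, Chebyshev's inequality gives $P_l\{\Lambda_l>\log L+y\}\to1$. For $l'\ne l$, $E_l\exp(\Lambda_{l'})=(\int f_lf_{l'})^n\le1$, so the probability that any other $\Lambda_{l'}$ exceeds $\log L+y$ is at most $e^{-y}$. Thus $l$ can be identified with probability tending to one, uniformly in $l$.

In $\mathscr W_n$, let $P_0$ correspond to the uniform density. Any estimator $\hat l$, possibly randomized, satisfies

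$$P_l\{\hat l=l\}\le P_l\{\Lambda_l>\log L-y\}+Le^{-y}P_0\{\hat l=l\}.$$

The average of the right side over $l$ tends to zero. So the largest error of any kernel from $\mathscr W_n$ to $\mathscr E_n$ tends to one. □
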